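# ONE ISOTROPIC COMPARISON: A SHORT PROOF OF THE PRECISION-WEIGHTED IDENTIFICATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifying a drifting transition from dependent samples requires a noise bound that holds for the realized design. The main theorem of the DAKF paper obtains one from the self-normalized martingale inequality, which produces a determinant that is then replaced by a trace. We give a self-contained proof that reaches the trace directly, using symmetry and $e^u\ge1+u$. One scalar identity then handles initialization, filtering bias and drift. The argument uses no determinant, matrix inverse, matrix square root, eigenvalue or relative entropy, and it evaluates no Gaussian integral. It proves the full theorem under the original assumptions, with $\log(n/\delta)$ reduced to $\log(1/\delta)$. A separate example shows that the resulting confidence level is exact in every dimension.

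## 1 INTRODUCTION

A filter that learns its own motion model regresses each state estimate on the previous one. The regressors depend on past noise, the responses can be biased, and the transition can move while data are collected. Anonymous (2027) studies this problem for the Dual-Arm Kalman Filter (DAKF) through the model

$$y_s=A_s\phi_{s-1}+b_s+\xi_s,\qquad s=1,\dots,T, \tag{1}$$

where $\phi_{s-1}\in\mathbb R^n$ is a regressor, $b_s$ is a bias and $\xi_s$ is centered noise. Theorem 1 of that paper bounds the error of a precision-weighted ridge estimate of $A_T$.

Written out in full, its proof takes a detour. The cited inequality of Abbasi-Yadkori et al. (2011) evaluates an anisotropic Gaussian integral and obtains the determinant of the information matrix. An eigenvalue argument then discards that determinant in favor of the trace. Further matrix estimates carry bias and drift through the inverse information matrix. The final bound contains neither a determinant nor an inverse.

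The question here is whether the same bound, with the same constants, can be proved without introducing these objects.

We compare the integrand with an isotropic Gaussian. Against an isotropic weight, linear and off-diagonal terms integrate to zero, so a quadratic contributes only its trace. This observation replaces both the Gaussian calculation and the determinant estimate.

This note makes three contributions. First, it proves the required noise bound from the definition of sub-Gaussian noise by one isotropic comparison. Second, it derives the whole error bound from one directional derivative of the ridge objective. Third, it shows that these shortcuts lose nothing in the confidence level. Appendix A.1 contains the entire proof of the theorem.

## 2 RELATED WORK

**Self-normalized concentration.** Integrating exponential supermartingales goes back to Robbins & Siegmund (1970), with vector versions in de la Peña et al. (2009) and Abbasi-Yadkori et al. (2011). Wu (2026) gives a compact recent account. This mixture argument, followed by the reduction in Anonymous (2027, Appendix F.1), is the simplest earlier route to the theorem that we know. We keep its first step and replace the rest.

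**Alternative derivations.** Ziemann (2024) and Chugg & Ramdas (2025) recover the self-normalized inequality from the Donsker–Varadhan formula and the relative entropy of two Gaussians. Kirschner et al. (2025) obtain confidence ellipsoids from a ratio of prior and posterior densities. These arguments also use the inverse information matrix and end with its determinant. Chen et al. (2026) derive self-normalized bounds from regret bounds for online regression, which require their own analysis.

**Isotropic comparison.** The closest precedent for our central step is Kakade & Ng (2004), who bound Bayesian regret using an isotropic Gaussian comparator. Our Eq. (4) is that idea for a quadratic, written without relative entropy. It can also be read as a case of the classical Gibbs–Bogoliubov inequality. Ramdas & Martinez-Taboada (2026, Appendix D.2) likewise use a shift and symmetry to bound a mixture without evaluating it. Our contribution is the resulting proof of the identification theorem, rather than the comparison principle.

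**Weights, bias, and multiple outputs.** Wang et al. (2023) control discounted noise and drift with a single weighted norm, as does the DAKF analysis. Testing an optimality condition against the error is the standard energy method. Simpson et al. (2026) give direct multi-output bounds with a refined treatment of regularization bias. We regard our own small gains in constants as by-products and claim no priority for them.

## 3 WEIGHTED REGRESSION AND ISOTROPIC COMPARISON

### 3.1 Setting and estimator

The assumptions are those of Anonymous (2027, Section 4.1). Fix a horizon $T$ and a filtration $(\mathcal F_s)$. In Eq. (1), the quantities $A_s,\phi_{s-1},b_s$ and a scale $\sigma_{\epsilon,s}>0$ are $\mathcal F_{s-1}$-measurable, and $\|\phi_{s-1}\|_2\le L$. The noise $\xi_s$ is $\mathcal F_s$-measurable, and each coordinate satisfies

$$\mathbb E\big[e^{u\xi_{s,j}}\mid\mathcal F_{s-1}\big]\le e^{u^2\sigma_{\epsilon,s}^2/2},\qquad u\in\mathbb R. \tag{2}$$

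As usual, Eq. (2) extends to $\mathcal F_{s-1}$-measurable $u$ by simple approximation and Fatou's lemma. The coordinates of $\xi_s$ may be dependent.

For deterministic $a_s\in[0,1]$ and $\lambda>0$, put

$$q_s=\frac{a_s}{\sigma_{\epsilon,s}^2},\qquad S_T=\sum_sq_s,\qquad G_T=\sum_sq_s\phi_{s-1}\phi_{s-1}^\top,\qquad V=\lambda I+G_T. \tag{3}$$

The estimate $\widehat A_T$ is the minimizer over $B\in\mathbb R^{n\times n}$ of

$$\sum_sq_s\|y_s-B\phi_{s-1}\|_2^2+\lambda\|B-A_{\rm init}\|_F^2.$$

### 3.2 From one integral to every direction

Equation (2) controls noise in a direction fixed in advance, but the direction of the estimation error depends on the data. The following deterministic inequality bridges this gap. If $f(x)=m^\top x-\frac12x^\top Vx$ and $\operatorname{tr}V\le n\tau$, then

$$e^{f(x)}\int_{\mathbb R^n}e^{-\tau\|z\|_2^2/2}\,dz\;\le\;\int_{\mathbb R^n}e^{f(z)}\,dz\qquad\text{for every }x. \tag{4}$$

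A bound on one integral therefore controls all values of $f$. Because Eq. (4) is applied pathwise, both $x$ and $\tau$ may depend on the whole sample.

## 4 THE GUARANTEE THROUGH ISOTROPIC COMPARISON

### 4.1 Identification accuracy

**Definition 1 (PW-PE; Anonymous, 2027).** *Precision-weighted persistent excitation with constant $\alpha>0$ is the condition $G_T\succeq\alpha S_TI$.*

**Theorem 1 (Identification under bias and drift).** *Assume the setting of Section 3.1 and let $\delta\in(0,1)$. There is an event of probability at least $1-\delta$ on which, whenever PW-PE holds with constant $\alpha$,*

$$\|\widehat A_T-A_T\|_F\le\frac{r_T+c_T}{\sqrt{\lambda+\alpha S_T}}+\frac{d_T}{\lambda+\alpha S_T}, \tag{5}$$

*where*

$$r_T=\sqrt n\,\sqrt{n\log\Big(1+\frac{L^2S_T}{n\lambda}\Big)+2\log\frac1\delta},$$

$$c_T=\Big(\lambda\|A_T-A_{\rm init}\|_F^2+\sum_sq_s\|b_s\|_2^2\Big)^{1/2},\qquad d_T=L^2\sum_sq_s\|A_s-A_T\|_F.$$

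*In particular, with $S_A=\max_j\|(A_T-A_{\rm init})_{j,:}\|_2$,*

$$\|\widehat A_T-A_T\|_F\le\frac{\sqrt n\,\beta_T+\big(\sum_sq_s\|b_s\|_2^2\big)^{1/2}}{\sqrt{\lambda+\alpha S_T}}+\frac{L^2\sum_sq_s\|A_s-A_T\|_F}{\lambda+\alpha S_T}, \tag{6}$$

$$\beta_T=\sqrt\lambda\,S_A+\sqrt{n\log\Big(1+\frac{L^2S_T}{n\lambda}\Big)+2\log\frac n\delta}.$$

Equation (6) is the main theorem of Anonymous (2027). Our event is defined without reference to excitation, so the statement includes their case in which PW-PE holds only on an event.

The proof bounds one random integral by Markov's inequality, applies Eq. (4), and differentiates the ridge objective along the error. Appendix A.1 carries out these three steps. Table 1 records what they replace.

**Table 1:** Ingredients of a complete proof of Eq. (6). Both earlier routes are completed by the reduction in Anonymous (2027, Appendix F.1).

| Task | Mixture route | Variational route | This note |
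|---|---|---|---|
| Bound the integral | Conditioning, Tonelli, Markov | Same | Same |
| Extract the noise bound | Complete the square, substitute by $V^{1/2}$, compute the Jacobian | Donsker–Varadhan, Gaussian relative entropy with covariance $V^{-1}$ | $e^u\ge1+u$, symmetry, scalar dilation |
| Pass from determinant to trace | Eigenvalues and AM–GM | Eigenvalues and AM–GM | Not needed |
| Combine rows | Union bound | Union bound | Convexity |
| Add prior, bias and drift | Expand through $V^{-1}$, bound operator norms involving $V^{-1/2}$ | Same | One scalar identity, Cauchy–Schwarz |

**Remark 1 (Unbounded regressors).** The constant $L$ is used only pathwise. The same proof applies without it if $L^2S_T$ is replaced by $\operatorname{tr}G_T$ and $d_T$ by $\sum_sq_s\|\phi_{s-1}\|_2^2\|A_s-A_T\|_F$.

### 4.2 Exactness of the confidence level

**Proposition 1 (No slack).** *For every $n\ge1$, $\delta\in(0,1)$ and $\varepsilon>0$, there is a model satisfying Section 3.1 and PW-PE in which Eq. (5) fails with probability greater than $\delta-\varepsilon$.*

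The example adapts the Brownian boundary calculation of Robbins & Siegmund (1970); see also Howard et al. (2021, Section 3.6). Predictable precision weights imitate a stopping rule inside a fixed horizon. For $n=1$, Eqs. (5) and (6) coincide on this example. The original theorem thus leaves no margin for a lossy covering or peeling step, which is why we retain an integral. Appendix A.2 proves the proposition. Theorem 1 does not depend on it.

## 5 DISCUSSION AND LIMITATIONS

The simplification comes from proving only the trace bound that the identification theorem uses. The argument remains a mixture argument. It does not recover the log-determinant inequality, which is sharper for anisotropic designs.

Like the original, Theorem 1 concerns a fixed horizon. Wu (2026) shows that discounted bounds of this kind can fail when asserted at all times simultaneously. Excitation and noise calibration remain assumptions, and we make no claim about the DAKF selector or its stability. Proposition 1 concerns the regression model in Eq. (1), rather than trajectories of the full filter.

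## REPRODUCIBILITY STATEMENT

No result relies on data or computation. Both proofs appear in full in Appendix A.

## STATEMENT OF AI USAGE

This note, including its proofs, was written by an AI system. It has not been refereed or formally verified.

## A PROOFS

### A.1 The identification bound

For $x\in\mathbb R^n$ and $t>0$, define

$$f_j(x)=\sum_sq_s\xi_{s,j}\,x^\top\phi_{s-1}-\tfrac12x^\top Vx,\qquad J(t)=\int_{\mathbb R^n}e^{-t\|z\|_2^2/2}\,dz.$$

Dilation gives $J(t)=t^{-n/2}J(1)$, where $0<J(1)<\infty$.

**Step 1: One integral is small.** For fixed $x$ and $j$,

$$e^{f_j(x)}=e^{-\lambda\|x\|_2^2/2}\prod_{s=1}^T\exp\Big(q_s\xi_{s,j}\,x^\top\phi_{s-1}-\tfrac12q_s(x^\top\phi_{s-1})^2\Big).$$

Since $q_s^2\sigma_{\epsilon,s}^2=a_sq_s\le q_s$, Eq. (2) shows that factor $s$ has conditional mean at most one given $\mathcal F_{s-1}$. Successive conditioning yields $\mathbb E\,e^{f_j(x)}\le e^{-\lambda\|x\|_2^2/2}$. Integrate over $x$ and average over $j$. By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$,

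$$\frac1n\sum_j\int e^{f_j}\le\frac{J(\lambda)}\delta. \tag{7}$$

Fix an outcome satisfying Eq. (7). Everything that follows is deterministic.

**Step 2: Every value is small.** Put $\tau=\lambda+L^2S_T/n$, so that $\operatorname{tr}V\le n\tau$. For any $x$,

$$f_j(x+z)=f_j(x)-\tfrac\tau2\|z\|_2^2+h(z),\qquad h(z)=\nabla f_j(x)^\top z+\tfrac12z^\top(\tau I-V)z.$$

Against the weight $e^{-\tau\|z\|_2^2/2}$, the monomials $z_i$ and $z_iz_k$ with $i\ne k$ integrate to zero, and all $z_i^2$ have the same positive integral. The weighted integral of $h$ is therefore a positive multiple of $n\tau-\operatorname{tr}V\ge0$. Using $e^h\ge1+h$,

$$\int e^{f_j}=e^{f_j(x)}\int e^{h(z)}e^{-\tau\|z\|_2^2/2}\,dz\ge e^{f_j(x)}J(\tau).$$

This is Eq. (4). Together with convexity and Eq. (7), it gives, for all $x_1,\dots,x_n\in\mathbb R^n$,

$$\exp\Big(\frac1n\sum_jf_j(x_j)\Big)\le\frac1n\sum_je^{f_j(x_j)}\le\frac{J(\lambda)}{\delta J(\tau)}=\frac{(\tau/\lambda)^{n/2}}\delta=\exp\Big(\frac{r_T^2}{2n}\Big). \tag{8}$$

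For a matrix $X$ with rows $x_j^\top$, write

$$N(X)=\sum_sq_s\xi_s^\top X\phi_{s-1},\qquad \|X\|_V^2=\sum_jx_j^\top Vx_j=\lambda\|X\|_F^2+\sum_sq_s\|X\phi_{s-1}\|_2^2.$$

Equation (8) says that $N(X)-\frac12\|X\|_V^2\le\frac12r_T^2$. Thus $N(X)\le r_T^2$ whenever $\|X\|_V=r_T$. Since $N$ is linear and $r_T>0$,

$$N(X)\le r_T\|X\|_V\qquad\text{for every }X. \tag{9}$$

**Step 3: Test against the error.** Let $\Delta=\widehat A_T-A_T$. The derivative of the ridge objective at $\widehat A_T$ in direction $\Delta$ vanishes, so

$$\sum_sq_s(y_s-\widehat A_T\phi_{s-1})^\top\Delta\phi_{s-1}=\lambda\langle\widehat A_T-A_{\rm init},\Delta\rangle_F.$$

Substituting Eq. (1) and $\widehat A_T=A_T+\Delta$ gives

$$\begin{aligned}\|\Delta\|_V^2={}&N(\Delta)+\Big[\lambda\langle A_{\rm init}-A_T,\Delta\rangle_F+\sum_sq_sb_s^\top\Delta\phi_{s-1}\Big]\\&+\sum_sq_s\big((A_s-A_T)\phi_{s-1}\big)^\top\Delta\phi_{s-1}\\ \le{}&r_T\|\Delta\|_V+c_T\|\Delta\|_V+d_T\|\Delta\|_F.\end{aligned} \tag{10}$$

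The first term uses Eq. (9). The bracket uses one application of Cauchy–Schwarz. The last term uses $\|M\phi_{s-1}\|_2\le L\|M\|_F$ on both factors.

Put $\rho=\lambda+\alpha S_T$. Under PW-PE, $\sqrt\rho\,\|\Delta\|_F\le\|\Delta\|_V$. We may assume $\Delta\ne0$, and dividing Eq. (10) by $\|\Delta\|_V$ gives

$$\sqrt\rho\,\|\Delta\|_F\le\|\Delta\|_V\le r_T+c_T+\frac{d_T}{\sqrt\rho}.$$

This is Eq. (5). Equation (6) follows because $\log(1/\delta)\le\log(n/\delta)$ and $c_T\le\sqrt{n\lambda}\,S_A+(\sum_sq_s\|b_s\|_2^2)^{1/2}$. ∎

### A.2 Exactness of the confidence level

Let $W$ be a standard Brownian motion in $\mathbb R^n$, and set

$$Z(t)=(1+t)^{-n/2}\exp\Big(\frac{\|W(t)\|_2^2}{2(1+t)}\Big).$$

This is the average of $\exp(x^\top W(t)-t\|x\|_2^2/2)$ over $x\sim\mathcal N(0,I)$, so it is a continuous martingale with $Z(0)=1$. It tends to zero in probability, because the law of $\|W(t)\|_2^2/t$ does not depend on $t$. Optional stopping and bounded convergence show that it reaches a level $c>1$ with probability $1/c$.

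Choose $c>1/\delta$ with $1/c>\delta-\varepsilon$. Every path that reaches $c$ exceeds $1/\delta$ at some positive dyadic time. Hence there are a step $\theta>0$ and an integer $K$ for which

$$\mathcal H=\{Z(k\theta)>1/\delta\text{ for some }1\le k\le K\}$$

has probability greater than $\delta-\varepsilon$. Let $\nu$ be the first such $k$, with $\nu=K$ outside $\mathcal H$. The increments $g_k=(W(k\theta)-W((k-1)\theta))/\sqrt\theta$ are independent standard Gaussian vectors. For $\eta>0$, put $w_k=\theta$ if $k\le\nu$ and $w_k=\eta$ otherwise. Then $w_k$ depends only on $g_1,\dots,g_{k-1}$.

Take $T=nK$, $\lambda=L=a_s=1$, $A_s=A_{\rm init}=0$ and $b_s=0$. For $s=(k-1)n+i$ with $1\le i\le n$, define

$$\phi_{s-1}=e_i,\qquad \sigma_{\epsilon,s}=w_k^{-1/2},\qquad \xi_s=w_k^{-1/2}g_{k,i}\,(1,\dots,1)^\top,$$

where $e_i$ is the $i$th coordinate vector. The conditions of Section 3.1 hold for the filtration that reveals the $g_{k,i}$ in order.

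Write $t=\sum_kw_k$ and $m=\sum_k\sqrt{w_k}\,g_k$. Then $G_T=tI$ and $S_T=nt$, so PW-PE holds with $\alpha=1/n$. Every row of $\widehat A_T$ equals $m^\top/(1+t)$, and $c_T=d_T=0$. Equation (5) therefore fails exactly when

$$\frac{\|m\|_2^2}{1+t}>n\log(1+t)+2\log\frac1\delta. \tag{11}$$

As $\eta\downarrow0$, the pair $(m,t)$ converges pathwise to $(W(\nu\theta),\nu\theta)$. At that limit, Eq. (11) is the strict inequality $Z(\nu\theta)>1/\delta$, which holds on $\mathcal H$. By Fatou's lemma, the failure probability exceeds $\delta-\varepsilon$ for some $\eta>0$. This proves Proposition 1. ∎
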